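# Exact recovery scores for approximate and unrolled dictionary learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled dictionary learning replaces the Lasso by $N$ iterations of ISTA, and in experiments it finds good atoms long before the codes have converged. This work locates its global minimizers in the standard synthetic model: a Gaussian dictionary with $n\sim\alpha m$ atoms in dimension $m$, Bernoulli–Gaussian codes of constant density $\rho$, Gaussian noise, and $T\gg n\log n$ samples. We let the dimension, and then the penalty, go to infinity. The recovery score of exact Lasso dictionary learning converges to
$$\sqrt{\Big(1-\frac{\alpha\rho^2}{(1-\rho)^2}\Big)_+},$$
with a sharp transition at $\rho_c=1/(1+\sqrt\alpha)$. Below $\rho_c$, the score is the same at every depth $N\ge1$, although the optimal loss is not. Finally, we show that whitening removes both the bias and the transition. The score then tends to 1 at every depth, every noise level and every density $\rho<1$, even when the codes have more non-zero entries than there are measurements.

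## 1 Introduction

Dictionary learning (Olshausen & Field, 1997) looks for a matrix $D\in\mathbb R^{m\times n}$ whose columns, the atoms, represent each signal $y$ sparsely. When the atoms are to be interpreted, as for waveforms in brain recordings, one needs to know whether they are the atoms that generated the data. The usual criterion is the Lasso cost
$$F(z,D;y)=\tfrac12\|Dz-y\|^2+\lambda\|z\|_1,$$
where $D$ ranges over the set $\mathcal C$ of matrices with unit-norm columns.

Minimizing over $z$ for every sample is expensive. Unrolling (Gregor & LeCun, 2010) stops ISTA after $N$ iterations:
$$z_0=0,\qquad z_{k+1}=\mathrm{ST}_{\lambda/L}\Big(z_k-\tfrac1LD^\top(Dz_k-y)\Big),\qquad L=\|D\|^2,$$
where ST is soft-thresholding. Given $T$ samples, the dictionary is learned by minimizing
$$\widehat G_N(D)=\frac1T\sum_{t=1}^TF\big(z_N(D,y_t),D;y_t\big).$$
We write $N=\infty$ for the exact Lasso. Malézieux, Moreau & Kowalski (2022) observed on Gaussian dictionaries that the atoms are already accurate at depths where the loss is far from optimal. Their theory bounds the gap between optimal values and the error of gradient estimates. It leaves open where the minimizers of $\widehat G_N$ are, and how they move with $N$.

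Guarantees for this criterion are mostly local. Gribonval, Jenatton & Bach (2015) find a local minimum near the true dictionary under a coherence condition, which allows $O(\sqrt m)$ non-zeros for a Gaussian dictionary. Wang, Wu & Yu (2020) characterize sharp local minima for square dictionaries without noise. Sun & Huang (2025) obtain global identifiability in the overcomplete case for a different, volume-based criterion. Analyses of shallow or unrolled encoders (Rangamani et al., 2017; Nguyen, Wong & Hegde, 2018; Tolooshams & Ba, 2022) work near the true dictionary and rely on recovering the support of the codes. Moment methods can handle denser codes (Goyal, Vempala & Xiao, 2014; Ma, Shi & Steurer, 2016), but do not describe the Lasso criterion. For proportional dimensions, replica computations predict that $O(n)$ samples can suffice (Sakata & Kabashima, 2013).

In this work, we identify the global minimizers of $\widehat G_N$ over all of $\mathcal C$, in a regime where the support of the codes cannot be recovered. The penalty is large but does not depend on the dimension. In Section 2, we compute the limiting recovery score and show that, below the transition, it does not depend on the depth. In Section 3, we treat whitening, learned step sizes and finite samples.

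## 2 Global minimizers of approximate dictionary learning

Let $\Phi\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1/m)$ entries and columns $\varphi_i$, with $n/m\to\alpha\in[1,\infty)$. Given $\Phi$, the samples are independent copies of
$$y=\Phi x+\sigma w,\qquad x_i=\xi_ix_i',$$
where the $\xi_i$ are Bernoulli$(\rho)$, the vectors $x'$ and $w$ are standard Gaussian, and all are independent. We fix $\rho\in(0,1)$ and $\sigma>0$, and assume $T/(n\log n)\to\infty$. We use the same recovery score as Malézieux et al. (2022), a maximum over permutations:
$$\mathrm{Sc}(D,D')=\max_{\pi}\frac1n\sum_{i=1}^n\frac{|\langle d_{\pi(i)},d_i'\rangle|}{\|d_{\pi(i)}\|\,\|d_i'\|}.$$
Set
$$q_\rho=\frac{\rho}{1-\rho},\qquad \rho_c=\frac1{1+\sqrt\alpha},\qquad s_*=\sqrt{(1-\alpha q_\rho^2)_+}.$$

**Theorem 2.1.** *For every $\varepsilon>0$ there is $\lambda_0(\varepsilon,\alpha,\rho,\sigma)$ such that, for each fixed $\lambda\ge\lambda_0$, the following holds with probability tending to 1.*

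*(a) If $\rho<\rho_c$, then for all $N\in\{1,2,\dots,\infty\}$, every global minimizer $\widehat D$ of $\widehat G_N$ over $\mathcal C$ satisfies $|\mathrm{Sc}(\widehat D,\Phi)-s_*|\le\varepsilon$.*

*(b) If $\rho\ge\rho_c$, then for all $N\ge\lambda^5$, including $N=\infty$, every global minimizer satisfies $\mathrm{Sc}(\widehat D,\Phi)\le\varepsilon$.*

All proofs are in Appendix A. The formula has a spectral meaning. Given $x_i\ne0$, the covariance of $y$ is $\mathrm{Cov}(y)+(1-\rho)\varphi_i\varphi_i^\top$. This matrix has an outlying eigenvalue exactly when $\rho<\rho_c$, and the corresponding eigenvector has overlap $s_*$ with $\varphi_i$ (Baik, Ben Arous & Péché, 2005; Benaych-Georges & Nadakuditi, 2011). We prove that dictionary learning, which never sees the supports, returns nearly all of these $n$ eigenvectors.

**Reference atoms.** Let $\nu$ be the Marchenko–Pastur limit of the spectrum of $\Phi^\top\Phi$, with upper edge $t_+=(1+\sqrt\alpha)^2$. Write $\langle\chi\rangle=\int t\chi(t)\,d\nu(t)$. Let $W=(\rho\Phi\Phi^\top+\sigma^2I)^{-1/2}$ be the whitening matrix. We treat three cases together. In each, the signal is $Ax$ plus Gaussian noise of covariance $\Xi$, and we still call it $y$.

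| Case | $A$ | $\Xi$ | $v$ |
|---|---|---|---|
| I: raw data, $\rho<\rho_c$ | $\Phi$ | $\sigma^2I$ | $\sigma^2+1+\alpha q_\rho$ |
| II: whitened data | $W\Phi$ | $\sigma^2W^2$ | $1+(1-\rho)\langle(\rho t+\sigma^2)^{-1}\rangle$ |
| III: raw data, $\rho\ge\rho_c$ | $\Phi$ | $\sigma^2I$ | $\sigma^2+\rho(t_++\lambda^{-3})$ |

With $S=\{i:\xi_i=1\}$, define
$$\Sigma=\rho AA^\top+\Xi,\quad \Sigma_S=A_SA_S^\top+\Xi,\quad M=vI-\Sigma,\quad B=\sqrt{1-\rho}\,M^{-1/2}A.$$
In cases I and II, let $H\in\mathcal C$, with columns $h_i$, be $M^{-1}A$ with its columns normalized. In case III, normalize $\chi(\Phi\Phi^\top)\Phi$ instead, where $\chi$ rises linearly from 0 at $t_+-\lambda^{-3}$ to 1 at $t_+-\lambda^{-3}/2$ and is constant elsewhere.

Constants $c,C>0$ depend only on $(\alpha,\rho,\sigma)$, and $\lambda$ is larger than such a constant. A term $o(1)$ vanishes as $n\to\infty$ with $\lambda$ fixed. A term $\bar o(1)$ satisfies $\lim_{\lambda\to\infty}\limsup_{n\to\infty}|\bar o(1)|=0$. Both are uniform over the dictionaries and unit vectors involved.

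**Lemma 2.2.** *Almost surely, for every $\chi$ continuous near $[0,t_+]$ and every $\delta\in(0,1)$,*
$$\max_{|J|\le\delta n}\big\|\Phi_J^\top\chi(\Phi\Phi^\top)\Phi_J-\langle\chi\rangle I\big\|\le C\delta^{1/3}\max_{[0,t_+]}|\chi|+o(1).\tag{1}$$
*Moreover, for large $n$:*

1. *In all cases, $M\succ0$ and $\|H\|^2\le C\lambda^{9/2}$. For $|J|\le\delta n$, both $\|B_J\|^2-1$ and $\|H_J^\top H_J-I\|$ are at most $C\lambda^5\delta^{1/3}+o(1)$.*
2. *In cases I and II, $M\succeq cI$ and $\|H\|^2$ tends to a constant $L_*$. Uniformly over sets $J$ of bounded size, $B_J^\top B_J$ and $H_J^\top H_J$ equal $I+o(1)$.*
3. *In case I, $\langle h_i,\varphi_l\rangle=s_*\mathbf 1_{i=l}+o(1)$ and $L_*=t_+(1+q_\rho\sqrt\alpha)/(1-q_\rho\sqrt\alpha)^3$.*

We fix such a realization of $\Phi$, and take expectations over $y$.

**Study of the exact loss.** Let $G_N=\mathbb E\widehat G_N$. For a standard normal variable $g_1$, put
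$$\psi(\tau)=\tfrac12\mathbb E(|g_1|-\tau)_+^2,\qquad \gamma(t)=v\,\psi(t/\sqrt v),\qquad\gamma=\gamma(\lambda).$$
Minimizing $G_N$ amounts to maximizing the normalized gain
$$\Gamma_N(D)=\frac{\frac12\mathbb E\|y\|^2-G_N(D)}{n\gamma}.$$
By Lasso duality,
$$\tfrac12\|y\|^2-\min_zF(z,D;y)=\tfrac12\mathrm{dist}(y,P)^2,\qquad P=\{r:\|D^\top r\|_\infty\le\lambda\}.$$
The atoms of an arbitrary $D\in\mathcal C$ can interact strongly. The next result nevertheless bounds the gain by a sum over single atoms, with no assumption on coherence or conditioning.

**Proposition 2.3.** *There is a constant $c_1>0$ with the following property. Set*
$$\omega(d)=\mathbb E\exp\big(-c_1\lambda^2(v-d^\top\Sigma_Sd)_+\big).$$
*Let $P$ be an intersection of at most $2n$ slabs $\{r:|\langle d_j,r\rangle|\le\lambda_j\}$, with $\|d_j\|=1$ and $\lambda_j\in[\lambda/2,2\lambda]$. Then*
$$\tfrac12\mathbb E\,\mathrm{dist}(y,P)^2\le(1+e^{-c\lambda^2})\sum_j\gamma(\lambda_j)\,\omega(d_j)+o(n).$$
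*For $D\in\mathcal C$, both $\Gamma_\infty(D)$ and $\mathbb E\|\mathrm{ST}_\lambda(D^\top y)\|^2/(2n\gamma)$ are at most $\frac1n\sum_j\omega(d_j)+\bar o(1)$.*

For a unit vector $d$, let $\Delta(d)=\min_{i,\pm}\|d\pm h_i\|$. Call $d$ *structured* if it is within $\lambda^{-1/3}$ of the span of at most $e^{2\lambda^2}$ columns of $H$.

**Lemma 2.4.** *In cases I and II,*
$$\omega(d)\le\rho-c\min\{1,\lambda^2\Delta(d)^2\}+\bar o(1).$$
*If $d$ is not structured, then $\omega(d)=\bar o(1)$.*

Most atoms of a good dictionary are therefore close to some $h_i$. Proposition 2.3, applied with unequal widths, also rules out duplicates.

**Proposition 2.5.** *In cases I and II, for every $\varepsilon>0$ there is $\tau>0$ such that, for large $\lambda$ and then large $n$, every $D\in\mathcal C$ with $\Gamma_\infty(D)\ge\rho-\tau$ has $\mathrm{Sc}(D,H)\ge1-\varepsilon$.*

**Study of the unrolled loss.** Let $\theta_N(L)=1-(1-1/L)^N$. Set $\Gamma^*=\rho$ in cases I and II, and $\Gamma^*=1$ in case III.

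**Proposition 2.6.** *For $N\le2\lambda^5$ and $\theta=\theta_N(\|H\|^2)$,*
$$\Gamma_N(H)\ge\Gamma^*(2\theta-\theta^2)-\bar o(1).$$
*The dictionary $H$ with the code $\mathrm{ST}_\lambda(H^\top y)$ has normalized gain at least $\Gamma^*-\bar o(1)$.*

The inequality $\Gamma_N\le\Gamma_\infty$ is enough to locate the minimizers for large $N$. For small $N$, a wrong dictionary could win by making ISTA converge faster. The next result excludes this.

**Proposition 2.7.** *In cases I and II, fix $N<\infty$ and let $\theta=\theta_N(L_*)$. Then for all $D\in\mathcal C$,*
$$\Gamma_N(D)\le\theta^2\,\Gamma_\infty(D)+2\rho\,\theta(1-\theta)+\bar o(1).$$

Together, Propositions 2.6 and 2.7 show that a maximizer of $\Gamma_N$ nearly maximizes $\Gamma_\infty$, even for $N=1$. They also give the optimal value.

**Corollary 2.8.** *In cases I and II, for each fixed $N\in\{1,\dots,\infty\}$,*
$$\max_{\mathcal C}\Gamma_N=\rho\big(1-(1-1/L_*)^{2N}\big)+\bar o(1).$$

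Truncation thus loses a fraction $(1-1/L_*)^{2N}$ of the attainable gain and leaves the score unchanged. In case I, $L_*$ diverges like $(\rho_c-\rho)^{-3}$. Near the transition, the loss needs arbitrarily many layers while the dictionary needs one.

## 3 Consequences for dictionary learning in practice

**Whitening.** Whitening is a standard preprocessing step for square dictionaries (Sun, Qu & Wright, 2017). An overcomplete dictionary cannot be made orthogonal, but whitening still makes $M$ a multiple of the identity, and this removes the bias.

**Theorem 3.1.** *Let $\rho\in(0,1)$, $\sigma>0$ and $\varepsilon>0$. There is $\lambda_0$ such that, for each fixed $\lambda\ge\lambda_0$, the following holds with probability tending to 1. For all $N\in\{1,\dots,\infty\}$, every global minimizer $\widehat D$ of $\widehat G_N$ computed on the samples $Wy_t$ satisfies*
$$\mathrm{Sc}(W^{-1}\widehat D,\Phi)\ge1-\varepsilon.$$

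This includes $\rho\alpha>1$, where a typical code has more than $m$ non-zero entries.

**Learned step sizes.** The step sizes can be trained with the dictionary (Ablin et al., 2019; Malézieux et al., 2022). The steps $(1,0,\dots,0)$ give the encoder $y\mapsto\mathrm{ST}_\lambda(D^\top y)$.

**Corollary 3.2.** *Minimize the empirical Lasso cost jointly over $D\in\mathcal C$ and any class of encoders that contains $y\mapsto\mathrm{ST}_\lambda(D^\top y)$. Then the conclusions of Theorems 2.1 and 3.1 hold for every global minimizer, with no restriction on the depth.*

**Finite samples.** Slightly more than $n\log n$ samples control the loss on all of $\mathcal C$.

**Proposition 3.3.** *For fixed $\lambda$ and $N\in\{1,\dots,\infty\}$, $\sup_{\mathcal C}|\widehat G_N-G_N|=o(n)$ in probability. This remains true if $\widehat G_N$ is computed on any $\tilde y_t$ with $\frac1T\sum_t\|\tilde y_t-y_t\|^2=o(n)$ in probability.*

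In particular, the theorems still hold if the columns of $\Phi$ are normalized. They also hold if $W$ is computed from the sample covariance, which is consistent in operator norm when $T/m\to\infty$ (Vershynin, 2018, Theorem 4.7.1).

## 4 Conclusion

For large penalties, we computed the recovery score of the global minimizers of Lasso dictionary learning and found a sharp transition in the density of the codes. Below the transition, and at every density after whitening, depth changes the optimal loss but not the limiting dictionary.

The results have three limits. First, they concern global minimizers and do not show that gradient descent finds them. Second, the formula does not describe small penalties. For $\alpha=2$ and $\rho=0.3$ it gives $s_*\approx0.80$, whereas Malézieux et al. (2022) reach 0.95 at $\lambda=0.1$. Third, for raw data with $\rho\ge\rho_c$ and fixed steps, the depths $N<\lambda^5$ remain open.

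## A Proofs of theoretical results

For every $S$ we have $cI\preceq\Sigma_S\preceq CI$. Given $S$, we write $y=\Sigma_S^{1/2}g$ with $g$ standard Gaussian. Let $\Psi(t)=\mathbb P(g_1\ge t)$. We use three classical facts.

- **Isoperimetry** (Borell, 1975). If $f$ is $K$-Lipschitz and $\mathbb P(f(g)>a)\le\Psi(t)$, then $\mathbb P(f(g)\ge a+b)\le\Psi(t+b/K)$ for $b>0$. In particular, $\mathbb P(|f(g)|\ge b)\le2\Psi(b/K)$ when $f$ is odd.
- **Stein's formulas** (Stein, 1981; Bellec & Zhang, 2021). For a Lipschitz vector field $f$, the variable $\langle g,f(g)\rangle-\operatorname{div}f(g)$ has mean 0 and variance $\mathbb E\|f\|^2+\mathbb E\operatorname{tr}((\nabla f)^2)$.
- **Covariance identity** (Houdré et al., 1998). For $f_1,f_2$ with square-integrable gradients, $\mathrm{Cov}(f_1(g),f_2(g))=\int_0^1\mathbb E\langle\nabla f_1(g),\nabla f_2(g^t)\rangle\,dt$. Here $g^t=tg+\sqrt{1-t^2}\,g'$, with $g'$ an independent copy. This implies the Poincaré inequality.

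Since $\psi(\tau)=(2\pi)^{-1/2}\int_0^\infty u^2e^{-(\tau+u)^2/2}du$, we have for $\tau\ge1$
$$\psi(\tau)\asymp\tau^{-3}e^{-\tau^2/2},\qquad \tau\le-\psi'(\tau)/\psi(\tau)\le4\tau.\tag{2}$$

### A.1 Proof of Lemma 2.2

Almost surely, the spectral measure of $\Phi^\top\Phi$ converges to $\nu$ and $\|\Phi\|^2\to t_+$ (Bai & Silverstein, 2010). The matrix $X=\Phi^\top\chi(\Phi\Phi^\top)\Phi$ is orthogonally invariant, and $\operatorname{tr}X/n\to\langle\chi\rangle$. Given its spectrum, concentration on the sphere yields, for each unit vector $u$,
$$\mathbb P\big(|u^\top Xu-\operatorname{tr}X/n|>b\|X\|\big)\le2e^{-cnb^2}.$$
Take $b=C\delta^{1/3}$ and a union bound over $1/4$-nets of the coordinate spheres of dimension $\lfloor\delta n\rfloor$. These have at most $(9e/\delta)^{\delta n}$ points in total. Borel–Cantelli gives (1) for rational $\delta$ and rational polynomials $\chi$, and approximation gives the general case.

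For $t_0>t_+$, the Marchenko–Pastur equation says that $q(t_0)=\langle(t_0-t)^{-1}\rangle$ is the root in $(0,\alpha^{-1/2})$ of
$$t_0=q^{-1}+1+\alpha+\alpha q.$$
Differentiating gives $\langle(t_0-t)^{-2}\rangle=q^2/(1-\alpha q^2)$.

In cases I and III, set $t_0=(v-\sigma^2)/\rho>t_+$. Then $M=\rho(t_0I-\Phi\Phi^\top)$ and $B^\top B=q_\rho^{-1}\Phi^\top(t_0I-\Phi\Phi^\top)^{-1}\Phi$. In case I, $q(t_0)=q_\rho$. In case III, $q(t_0)<\alpha^{-1/2}\le q_\rho$. In case II, $M=(v-1)I$, and $v$ is chosen so that $\operatorname{tr}(B^\top B)/n\to1$. The claims on $B$ now follow from (1), letting $\delta\to0$ for sets of bounded size.

Also by (1), $H$ equals $\chi_H(\Phi\Phi^\top)\Phi$ up to column factors $1+o(1)$, where $\langle\chi_H^2\rangle=1$. In the three cases, $\chi_H$ is proportional to $(t_0-t)^{-1}$, to $(\rho t+\sigma^2)^{-1/2}$, and to the cutoff. In case III, $\chi_H^2\le C\lambda^{9/2}$, because the density of $\nu$ vanishes like a square root at $t_+$. In cases I and II, $t\chi_H(t)^2$ is increasing, so $L_*=t_+\chi_H(t_+)^2$.

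In case I, $\langle\chi_H\rangle=\sqrt{1-\alpha q_\rho^2}$ and $t_0-t_+=(1-q_\rho\sqrt\alpha)^2/q_\rho$. The remaining claims follow from (1). ∎

### A.2 Proof of Proposition 2.3

Let $\Pi$ be the projection onto $P$, and let $V(y)$ be the span of the $d_j$ whose constraint is tight at $\Pi y$. Then $y-\Pi y\in V(y)$. For almost every $y$, the derivative of $y\mapsto y-\Pi y$ is the orthogonal projector $P_{V(y)}$. This is the fact behind the degrees of freedom of the Lasso (Tibshirani & Taylor, 2012).

Let $\Pi_j$ and $V_j$ be the same objects with the $j$-th slab removed, and let $f_j(y)=\langle d_j,\Pi_jy\rangle$. If $|f_j(y)|<\lambda_j$, then $\Pi y=\Pi_jy$ and constraint $j$ is not tight. Hence
$$\dim V(y)\le\#\{j:|f_j(y)|\ge\lambda_j\}.\tag{3}$$
Steps 1 to 3 hold uniformly over all widths $\lambda_j\ge\lambda/2$.

**Step 1: few constraints are active.** Fix $S$. Each $f_j$ is odd and $C$-Lipschitz in $g$, so (3) gives $\mathbb E[\dim V\mid S]\le4ne^{-c\lambda^2}$.

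The field $g\mapsto\Sigma_S^{1/2}(y-\Pi y)$ has divergence $\operatorname{tr}(\Sigma_SP_V)$, which lies between $c\dim V$ and $C\dim V$. By Stein's formula, its difference with $\langle y,y-\Pi y\rangle$ has variance at most $Cn$. By the Poincaré inequality, so does $\langle y,y-\Pi y\rangle$, whose gradient in $y$ has norm at most $2\|y\|$. (Bellec & Zhang (2021) control the Lasso support in a similar way.) Chebyshev's inequality then gives, for $\delta=e^{-c_0\lambda^2}$ with $c_0$ small,
$$\mathbb P(\dim V>\delta^2n\mid S)=o(1).\tag{4}$$
The same holds for each $V_j$.

**Step 2: variance on small subspaces.** Let $\bar v=v+C\lambda^5\delta^{1/3}$, so that $\bar v\le v+e^{-c\lambda^2}$. Call $S$ *good* if $u^\top\Sigma_Su\le\bar v$ for every unit vector $u$ in the span of at most $3\delta^2n$ of the $d_j$. We show that $S$ is good with probability $1-o(1)$.

Fix a unit vector $u$, and let $J$ index the $\lfloor\delta n\rfloor$ largest values of $\langle a_i,u\rangle^2$. Then
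$$u^\top\Sigma_Su\le u^\top\Sigma u+\|B_J^\top M^{1/2}u\|^2+\sum_{i\notin J}(\xi_i-\rho)\langle a_i,u\rangle^2.$$
By Lemma 2.2 and $\Sigma+M=vI$, the first two terms sum to at most $v+C\lambda^5\delta^{1/3}$. Since $\sum_{i\notin J}\langle a_i,u\rangle^4\le C/(\delta n)$, Hoeffding's inequality shows that the last term exceeds $\delta^{1/3}$ with probability at most $\exp(-c\delta^{5/3}n)$.

The unit spheres of the spans in question have $\delta$-nets with at most $\exp(C\delta^2n\log(1/\delta))$ points in total. A union bound and $\|\Sigma_S\|\le C$ prove the claim, after enlarging the constant in $\bar v$.

**Step 3: a sharp Lipschitz constant.** Fix a good $S$, and put
$$v_j=d_j^\top\Sigma_Sd_j\le\bar v,\qquad \kappa_j=\tfrac12\big(\sqrt{v_j}+\sqrt{\bar v}\big).$$
Take $g,g'$ such that $V_j(y)$ and $V_j(y')$ both have dimension at most $\delta^2n$. Let $E=V_j(y)+V_j(y')+\mathbb Rd_j$, and set
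$$h=P_E(y-y'),\qquad u=(y-\Pi_jy)-(y'-\Pi_jy')\in E.$$
Projections are firmly nonexpansive, so $\langle u,h-u\rangle\ge0$. Equivalently, $\|u-h/2\|\le\|h\|/2$. Therefore
$$f_j(y)-f_j(y')=\langle d_j,h-u\rangle\le\tfrac12\langle d_j,y-y'\rangle+\tfrac12\|h\|\le\kappa_j\|g-g'\|,$$
where the last inequality uses the goodness of $S$ on $E$.

Thus $f_j$ is $\kappa_j$-Lipschitz in $g$ on a symmetric set, which has probability $1-o(1)$ by (4). Extend it from that set with the same Lipschitz constant, and take the odd part. The result still agrees with $f_j$ on the set. Isoperimetry and (3) give
$$\mathbb E[\dim V\mid S]\le\sum_j2\Psi(\lambda_j/\kappa_j)+o(n).\tag{5}$$

**Step 4: integration.** The gradient of $\frac12\mathrm{dist}(\cdot,P)^2$ is $y-\Pi y$. Integrating along the ray $ty$ and applying Stein's formula,
$$\tfrac12\mathbb E[\mathrm{dist}(y,P)^2\mid S]=\int_0^1t\,\mathbb E[\operatorname{tr}(\Sigma_SP_{V(ty)})\mid S]\,dt.$$
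In dimension one this reads $\psi(\tau)=\int_0^12t\,\Psi(\tau/t)\,dt$.

The space $V(ty)$ is the space $V(y)$ for the widths $\lambda_j/t$. For good $S$, the trace is at most $\bar v\dim V(ty)$ whenever that dimension is at most $\delta^2n$. It is always at most $Cn$. By (4) and (5),
$$\tfrac12\mathbb E[\mathrm{dist}(y,P)^2\mid S]\le\bar v\sum_j\psi(\lambda_j/\kappa_j)+o(n).$$
Now $\lambda_j/\kappa_j-\lambda_j/\sqrt{\bar v}\ge c\lambda(v-v_j)_+$. For $\lambda_j\in[\lambda/2,2\lambda]$, (2) then gives
$$\bar v\,\psi(\lambda_j/\kappa_j)\le(1+e^{-c\lambda^2})\,\gamma(\lambda_j)\,e^{-c_1\lambda^2(v-v_j)_+}.$$
Average over $S$. The supports that are not good contribute $o(n)$, which proves the first claim and the bound on $\Gamma_\infty$.

For good $S$ we also have $\frac12\mathbb E[\mathrm{ST}_\lambda(\langle d_j,y\rangle)^2\mid S]=v_j\psi(\lambda/\sqrt{v_j})\le\bar v\psi(\lambda/\kappa_j)$. This gives the last claim. ∎

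### A.3 Proof of Lemma 2.4

Let $u=M^{1/2}d/\|M^{1/2}d\|$ and $\beta=B^\top u$, so that $\|\beta\|\le C$. Then
$$v-d^\top\Sigma_Sd=\frac{d^\top Md}{1-\rho}\Big(1-\rho-\sum_i(\xi_i-\rho)\beta_i^2\Big).\tag{6}$$
Let $J=\{i:\beta_i^2\ge e^{-\lambda^2}\}$, which has at most $Ce^{\lambda^2}$ elements. Put
$$\mu=\sum_{i\in J}\beta_i^2,\qquad X=\sum_{i\in J}\xi_i\beta_i^2,\qquad Z=\sum_{i\notin J}(\xi_i-\rho)\beta_i^2.$$
We have $0\le X\le\mu\le1+o(1)$ by Lemma 2.2, and $\mathbb EZ^2\le Ce^{-\lambda^2}$. The bracket in (6) equals $1-X-\rho(1-\mu)-Z$, which is at least $(1-\rho)(1-X)-Z$. As $M\succeq cI$, there is $\Lambda=c\lambda^2$ such that
$$\omega(d)\le\mathbb E\,e^{-\Lambda(1-X)_+}+\bar o(1).\tag{7}$$

If $\mu\le1-1/\lambda$, then (7) gives $\omega(d)=\bar o(1)$. Otherwise $u$ is within $\lambda^{-1/2}+o(1)$ of the span of $B_J$. Applying $M^{-1/2}$ shows that $d$ is structured. This proves the second claim.

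For the first claim, let $i$ maximize $\beta_i^2$.

*Suppose $\beta_i^2<3/4$.* For $\Lambda\ge4$ we have $e^{-\Lambda(1-X)_+}\le X^2+e^{-\Lambda/2}$. Moreover $\mathbb EX^2\le\rho^2+\frac34\rho(1-\rho)+o(1)$. Thus $\omega(d)\le\rho-\frac14\rho(1-\rho)+\bar o(1)$.

*Suppose $\beta_i^2\ge3/4$*, and put $b=(1-\beta_i^2)_+$. The event $\xi_i=0$ forces $X\le\frac14+o(1)$, so it contributes $\bar o(1)$ to (7). Given $\xi_i=1$, the variable $(1-X)_+$ lies in $[0,b]$ and has mean at least $(1-\rho)b-o(1)$. By convexity of the exponential,
$$\omega(d)\le\rho-\rho(1-\rho)(1-e^{-\Lambda b})+\bar o(1).$$
Finally, $u$ is within $\sqrt{2b}+o(1)$ of the $i$-th column of $B$, up to sign. Since $M$ has bounded condition number, $\Delta(d)^2\le Cb+o(1)$. ∎

### A.4 Proof of Proposition 2.5

Fix a small $\eta\le1/4$ and set $\tau=\eta^5$. Proposition 2.3 and Lemma 2.4 give
$$\frac1n\sum_j\min\{1,\lambda^2\Delta(d_j)^2\}\le C\eta^5.$$
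Call $d_j$ *near* if $\Delta(d_j)\le\eta^2/\lambda$. At most $C\eta n$ atoms are not near. After changing signs, assign to each near atom an index $i(j)$ with $\|d_j-h_{i(j)}\|\le\eta^2/\lambda$. Let $\mathcal I$ be the set of assigned indices.

For a near atom, define $e_j=h_{i(j)}+\eta^{-2}(d_j-h_{i(j)})$. Then
$$d_j=(1-\eta^2)h_{i(j)}+\eta^2e_j,\qquad \|e_j\|^2=1+\eta^{-2}(\eta^{-2}-1)\|d_j-h_{i(j)}\|^2\le1+\lambda^{-2}.$$
Define a polyhedron $P'$ by at most $2n$ slabs:

- $|\langle d_j,r\rangle|\le\lambda$ for each atom that is not near;
- $|\langle h_i,r\rangle|\le\lambda-\eta/\lambda$ for each $i\in\mathcal I$;
- $|\langle e_j/\|e_j\|,r\rangle|\le\lambda+1/(4\eta\lambda)$ for each near atom.

For $r\in P'$, a near atom $d_j$ and large $\lambda$, we have $|\langle e_j,r\rangle|\le\lambda+1/(2\eta\lambda)$. Hence
$$|\langle d_j,r\rangle|\le\lambda-(1-\eta^2)\frac\eta\lambda+\frac{\eta}{2\lambda}\le\lambda.$$
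So $P'$ is contained in the dual polyhedron of $D$, and distances to $P'$ are larger.

By (2), $\gamma(\lambda-\eta/\lambda)\le e^{C\eta}\gamma$ and $\gamma(\lambda+1/(4\eta\lambda))\le e^{-c/\eta}\gamma$. Apply Proposition 2.3 to $P'$, using $\omega\le1$ and $\omega(h_i)\le\rho+\bar o(1)$:
$$\rho-\tau\le C\eta+\rho e^{C\eta}\frac{|\mathcal I|}{n}+e^{-c/\eta}+\bar o(1).$$
Thus $|\mathcal I|\ge(1-C\eta)n$. Matching each $i\in\mathcal I$ with an atom assigned to it gives $\mathrm{Sc}(D,H)\ge1-C\eta$. ∎

### A.5 Proof of Proposition 2.6

For a dictionary $D$, write
$$Q=D^\top D,\quad u=D^\top y,\quad s=\mathrm{ST}_\lambda(u),\quad \ell(z)=\langle u,z\rangle-\lambda\|z\|_1.$$
The gain of a code $z$ is $\ell(z)-\frac12\|Dz\|^2$, and $\ell(z)\le\|s\|\|z\|$. The ISTA map $\mathcal T$ is nonexpansive and never increases $F$. Since $\langle\mathrm{ST}_b(a),a\rangle=\|\mathrm{ST}_b(a)\|^2+b\|\mathrm{ST}_b(a)\|_1$, the iterates satisfy
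$$\|z_{k+1}\|^2=\langle z_{k+1},(I-Q/L)z_k\rangle+\ell(z_{k+1})/L.\tag{8}$$

Now take $D=H$.

**Step 1: $\mathbb E\|s\|^2\ge2n\gamma(\Gamma^*-\bar o(1))$.** In cases I and II, apply (6) to $d=h_i$. Lemma 2.2 gives $\beta_i^2=1+o(1)$ and $\sum_{l\ne i}\beta_l^4=o(1)$. Given $\xi_i=1$, the variance $h_i^\top\Sigma_Sh_i$ therefore tends to $v$ in probability. So $\frac12\mathbb Es_i^2\ge\rho\gamma-o(1)$.

In case III, the function $t\mapsto t\psi(\lambda/\sqrt t)$ has derivative $\Psi(\lambda/\sqrt t)$, so it is increasing and convex. Also $h_i^\top\Sigma h_i\ge v-2\lambda^{-3}$. Jensen's inequality and (2) give $\frac12\mathbb Es_i^2\ge(1-C/\lambda)\gamma$.

**Step 2: the iterates.** Let $J$ be the set of $j$ with $|u_j|>\lambda/2$ or $|(Qs)_j|>\lambda/2$. It contains the support of $s$, and $|J|\le CL^2\|\mathrm{ST}_{\lambda/4}(u)\|^2$. Given $S$, the norm $\|\mathrm{ST}_{\lambda/4}(u)\|$ is $C\sqrt L$-Lipschitz in $g$ and has mean at most $\sqrt n\,e^{-c\lambda^2}$.

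Since $L\le C\lambda^{9/2}$, we have $|J|\le ne^{-c\lambda^2}$ with probability $1-o(1)$. On that event, Lemma 2.2 gives $\|Q_{JJ}-I\|\le\eta:=e^{-c\lambda^2}$. The complementary event contributes $o(n)$ to the expectations below, because $\mathbb E\|y\|^4\le Cn^2$.

Write $\theta_k=\theta_k(L)$. Coordinate by coordinate,
$$\theta_{k+1}s=\mathrm{ST}_{\lambda/L}\big(\theta_ks+(u-\theta_ks)/L\big).$$
Both this vector and $\mathcal T(\theta_ks)$ vanish outside $J$. On $J$ they differ by at most $\eta\|s\|$ in norm. Hence $\|z_k-\theta_ks\|\le k\eta\|s\|$.

By (8), the gain of $z_N$ equals
$$L\langle z_N,z_N-z_{N-1}\rangle+\langle Hz_N,Hz_{N-1}\rangle-\tfrac12\|Hz_N\|^2.$$
As $L(\theta_N-\theta_{N-1})=1-\theta_{N-1}$, this is at least $(\theta_N-\frac12\theta_N^2-CLN\eta)\|s\|^2$. Here $LN\eta=\bar o(1)$. Likewise, the code $s$ has gain $\|s\|^2-\frac12\|Hs\|^2\ge\frac12(1-\eta)\|s\|^2$. Take expectations and use Step 1. ∎

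### A.6 Proof of Proposition 2.7

We keep the notation of A.5, and constants may now depend on $N$. Since $\ell$ is positively homogeneous,
$$\ell(z)-\tfrac12\|Dz\|^2=\theta^2\Big(\ell(z/\theta)-\tfrac12\|Dz/\theta\|^2\Big)+(1-\theta)\ell(z).$$
The bracket is at most the gain of the exact Lasso. It therefore suffices to prove
$$\mathbb E\|s\|\|z_N\|\le2n\gamma\big(\rho\,\theta_N(L_*)+\bar o(1)\big).\tag{9}$$
Proposition 2.3 and Lemma 2.4 give $\mathbb E\|s\|^2\le2n\gamma(\rho+\bar o(1))$. Nonexpansiveness and $z_1=s/L$ give $\|z_k\|\le k\|s\|/L$. Since $\theta_N(L_*)\ge1/L_*$, this proves (9) when $L\ge NL_*$. Assume from now on that $1\le L\le NL_*$.

**Step 1: the atoms do not cancel on average.** We claim that for $z=z_k$ with $k\le N$,
$$\mathbb E\,z^\top(Q-I)z\ge-\bar o(1)\,n\gamma.\tag{10}$$
Let $p=e^{-\lambda^2/(2v)}$, so that $\gamma\asymp\lambda^{-3}p$. It suffices to prove the lower bound $-np^{1+c}$ conditionally on a support that is good in the sense of A.2. We condition on such an $S$ throughout this step. Each $z_i$ is then an odd, $C$-Lipschitz function of $g$, and $\mathbb E\|s\|^2\le Cnp$. Define
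$$K=\{j:|u_j|\ge0.99\lambda\},\qquad U=\{j:|(Qz_i)_j|>0.01\lambda\text{ for some }i<N\}.$$
By induction on the iterations, for $j\notin U$ the $j$-th entry of $z$ is zero or has the sign of $u_j$, and it is zero unless $j\in K$.

The Gaussian tail bound gives $\mathbb E|K|\le np^{0.97}$. To bound $U$, use isoperimetry and the inequality $\Psi(t+b)\le\Psi(t)e^{-b^2/2}$ for $t,b\ge0$. For the odd function $f=(Qz_i)_j$ they give
$$\mathbb P(|f|>0.01\lambda)\le e^{-c\lambda^2}\,\mathbb P(|f|>1)\le e^{-c\lambda^2}\,\mathbb Ef^2.$$
Summing over $i$ and $j$, and using $\|Qz_i\|\le N\|s\|$, we get $\mathbb E|U|\le np^{1+c}$.

Write $Q-I=Q'+Q''$, where $Q'$ keeps the entries larger than $1/2$ in absolute value. As $\sum_lQ_{jl}^2\le L$, each row of $Q'$ has at most $4L$ non-zero entries. Consequently $\|Q''\|\le C$. Also $\|Q''\|_F^2\le Ln$. In the rest of this step, $z^j$ denotes the $j$-th entry of $z$.

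*Large entries.* If $Q'_{jl}z^jz^l<0$, then either $j$ or $l$ lies in $U$, or $|u_j-\mathrm{sign}(Q_{jl})u_l|\ge1.98\lambda$. The last variable has variance at most $\bar v$, so that event has probability at most $p^3$. The expected number of negative terms is thus at most $Cnp^{1+c}$.

The entries of $z$ are sub-Gaussian with a constant parameter. Truncating at $C\lambda^2$ gives $\mathbb E|z^jz^l|\mathbf 1_{\mathcal E}\le C\lambda^2\mathbb P(\mathcal E)+p^2$ for every event $\mathcal E$. Hence $\mathbb E\,z^\top Q'z\ge-np^{1+c}$, with a smaller $c$.

*Small entries.* The vector $z$ is centered, so the covariance identity gives
$$\mathbb E\,z^\top Q''z=\int_0^1\mathbb E\operatorname{tr}\big(\nabla z(g)^\top Q''\,\nabla z(g^t)\big)\,dt.$$
A Lipschitz function has zero gradient almost everywhere on its zero set. So the rows of $\nabla z$ outside $K\cup U$ vanish. Let $K^t,U^t$ be the sets at $g^t$. The trace is bounded in absolute value by $C$ times the nuclear norm of $Q''_{K\cup U,\,K^t\cup U^t}$, and hence by
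$$C\Big(|K|^{1/2}\,\|Q''_{K,K^t}\|_F+|U|+|U^t|\Big).$$
If $|Q_{jl}|\le1/2$, both variables $u_j(g)\pm u_l(g^t)$ have variance at most $3\bar v$. Indeed, their variances are affine in $t$, at most $2\bar v$ at $t=0$, and at most $\bar v\|d_j\pm d_l\|^2$ at $t=1$. It follows that
$$\mathbb P(j\in K,\ l\in K^t)\le4e^{-(1.98\lambda)^2/(6\bar v)}\le p^{1.3}.$$
By Cauchy–Schwarz,
$$\mathbb E|K|^{1/2}\|Q''_{K,K^t}\|_F\le(np^{0.97}\cdot Lnp^{1.3})^{1/2}\le Cnp^{1.1}.$$
This proves (10).

**Step 2: growth of the iterates.** Put $X_k^2=\mathbb E\|z_k\|^2/(n\gamma)$ and $Y^2=\mathbb E\|s\|^2/(n\gamma)$. Both are bounded. By (10),
$$\mathbb E\langle z_k,(I-Q/L)z_k\rangle\le n\gamma\big((1-1/L)X_k^2+\bar o(1)\big).$$
The matrix $I-Q/L$ is positive semidefinite, so Cauchy–Schwarz in (8) gives
$$X_{k+1}^2\le X_{k+1}\big((1-1/L)X_k+Y/L\big)+\bar o(1).$$
By induction, $X_N\le\theta_N(L)Y+\bar o(1)$.

Let $\varrho$ be the fraction of structured atoms in $D$. Proposition 2.3 and Lemma 2.4 give $Y^2\le2\rho\varrho+\bar o(1)$. Therefore
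$$\mathbb E\|s\|\|z_N\|\le2n\gamma\big(\rho\varrho\,\theta_N(L)+\bar o(1)\big).\tag{11}$$

**Step 3: structured atoms force a small step.** Fix a small $\eta>0$, and let $\chi(t)=(t-t_++\eta)_+$. A structured atom has the form $H_Jb+\bar o(1)$, where $|J|$ is bounded independently of $n$ and $\|b\|=1+\bar o(1)$. By (1), it satisfies $d^\top\chi(\Phi\Phi^\top)d=\langle\chi\chi_H^2\rangle+\bar o(1)$.

Since $DD^\top\preceq LI$, we have $L\operatorname{tr}\chi(\Phi\Phi^\top)\ge\sum_jd_j^\top\chi(\Phi\Phi^\top)d_j$. Dividing by $n$,
$$L\int\chi\,d\nu\ge\varrho\int t\chi_H^2\,\chi\,d\nu-\bar o(1).$$
As $\eta$ is arbitrary and $t_+\chi_H(t_+)^2=L_*$, it follows that $L\ge\varrho L_*-\bar o(1)$.

If $L\ge L_*$, then $\varrho\,\theta_N(L)\le\theta_N(L_*)$. If $L<L_*$, note that $L\theta_N(L)=\sum_{k<N}(1-1/L)^k$ is nondecreasing in $L$. Then
$$\varrho\,\theta_N(L)\le\frac{L\theta_N(L)}{L_*}+\bar o(1)\le\theta_N(L_*)+\bar o(1).$$
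In both situations, (11) implies (9). ∎

### A.7 Proof of Proposition 3.3

Constants may depend on $\lambda$ and $N$. Let $F_N(D,y)$ be the loss on one sample, so that $0\le F_N\le\frac12\|y\|^2$. Uniformly over $\mathcal C$,
$$|F_N(D,y)-F_N(D,y')|\le C(\sqrt n+\|y\|+\|y'\|)\,\|y-y'\|,\tag{12}$$
$$|F_N(D,y)-F_N(D',y)|\le n^C(1+\|y\|^4)\,\|D-D'\|.\tag{13}$$
For finite $N$, (12) holds because $z_N$ and $Dz_N$ are $N$-Lipschitz in $y$ and vanish at 0. Inequality (13) follows by induction on the iterations, using $1\le L\le n$. For $N=\infty$, the gradient in $y$ is $\Pi y$, which gives (12). For (13), evaluate the loss of each dictionary at an optimal code of the other, and use $\|z\|_1\le\|y\|^2/(2\lambda)$.

A Bernoulli–Gaussian variable is a Lipschitz function of a standard normal one. Indeed, its quantile map $f$ is odd, vanishes on an interval $[-a,a]$, and solves $\rho\Psi(f(t))=\Psi(t)$ for $t\ge a$. There $f'$ is continuous and tends to 1. So the data matrix is a $C$-Lipschitz function of a standard Gaussian vector.

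Project the data matrix onto the Frobenius ball of radius $C\sqrt{nT}$. This leaves it unchanged with probability $1-o(1)$, and changes the mean of $\widehat G_N(D)$ by $o(n)$, uniformly in $D$. By (12), the projected loss is $C\sqrt{n/T}$-Lipschitz. It therefore deviates from its mean by more than $\eta n$ with probability at most $2e^{-c\eta^2nT}$.

Take a union bound over a net of $\mathcal C$ whose mesh is a small enough inverse power of $n$. The net has at most $\exp(Cmn\log n)$ points, and $T\gg m\log n$. Inequality (13) extends the bound to all of $\mathcal C$. The statement on $\tilde y_t$ follows from (12). ∎

### A.8 Proofs of Theorems 2.1 and 3.1 and of the corollaries

All the asymptotic bounds above are deterministic, so $\lambda_0$ does not depend on the realization of $\Phi$. We apply Proposition 3.3 to finitely many depths only.

**Cases I and II.** Fix $\varepsilon'>0$ and take $\tau$ from Proposition 2.5. Choose $N_0$ with $(1-1/L_*)^{2N_0}\le\tau/2$. Let $\widehat D$ minimize $\widehat G_N$. If $N\ge N_0$, then
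$$\widehat G_\infty(\widehat D)\le\widehat G_N(\widehat D)\le\widehat G_N(H)\le\widehat G_{N_0}(H),\tag{14}$$
and Proposition 2.6 gives $\Gamma_\infty(\widehat D)\ge\rho-\tau/2-\bar o(1)$.

If $N<N_0$, let $\theta=\theta_N(L_*)\ge1/L_*$. Propositions 2.6 and 2.7 give
$$\rho(2\theta-\theta^2)-\bar o(1)\le\Gamma_N(\widehat D)\le\theta^2\Gamma_\infty(\widehat D)+2\rho\theta(1-\theta)+\bar o(1),$$
so $\Gamma_\infty(\widehat D)\ge\rho-\bar o(1)$.

In both situations $\mathrm{Sc}(\widehat D,H)\ge1-\varepsilon'$. After a permutation and sign changes,
$$\frac1n\sum_i\|\widehat d_i-h_i\|\le\sqrt{2\varepsilon'}.$$
In case I, item 3 of Lemma 2.2 gives $|\mathrm{Sc}(\widehat D,\Phi)-s_*|\le\sqrt{2\varepsilon'}+o(1)$. This is Theorem 2.1(a). In case II, $W^{-1}h_i$ is proportional to $\varphi_i$ and $W$ has bounded condition number. So $\mathrm{Sc}(W^{-1}\widehat D,\Phi)\ge1-C\sqrt{\varepsilon'}$, which is Theorem 3.1.

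**Case III.** Apply (14) with $N_0=\lceil\lambda^5\rceil$. Since $\|H\|^2\le C\lambda^{9/2}$, Proposition 2.6 gives $\Gamma_\infty(\widehat D)\ge1-\bar o(1)$. By Proposition 2.3,
$$\frac1n\sum_j\omega(\widehat d_j)\ge1-\bar o(1).\tag{15}$$
Let $d$ be any unit vector with $|\langle d,\varphi_i\rangle|\ge\varepsilon/2$ for some $i$. The set $S\cup\{i\}$ has the law of $S$ conditioned on an event of probability $\rho$. By Step 2 of A.2, $d^\top\Sigma_{S\cup\{i\}}d\le\bar v$ with probability $1-o(1)$.

When this holds and $\xi_i=0$, we have $d^\top\Sigma_Sd\le\bar v-\varepsilon^2/4$. Hence $\omega(d)\le\rho+\bar o(1)$. Since $\omega\le1$ and $\rho<1$, (15) shows that such vectors form a fraction $\bar o(1)$ of the atoms of $\widehat D$. Thus $\mathrm{Sc}(\widehat D,\Phi)\le\varepsilon/2+\bar o(1)$, which is Theorem 2.1(b).

**Corollary 2.8.** Proposition 2.3 and Lemma 2.4 give $\Gamma_\infty\le\rho+\bar o(1)$, and Proposition 2.7 then gives the upper bound for finite $N$. The lower bound is Proposition 2.6, together with monotonicity in $N$ when $N=\infty$.

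**Corollary 3.2.** At a joint minimizer, $\widehat G_\infty(\widehat D)$ is at most the empirical cost of $H$ with the code $\mathrm{ST}_\lambda(H^\top y)$. By Chebyshev's inequality, that cost is within $o(n)$ of its mean. Proposition 2.6 gives $\Gamma_\infty(\widehat D)\ge\Gamma^*-\bar o(1)$, and the arguments above apply unchanged. ∎
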